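# A Topological Lower Bound for Pivoting in Curvilinear Line Search Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The curvilinear method of Ferris, Lucidi and Roma splits the Newton direction by means of a factorization $H=WDW^T$. We show that no pivoting strategy makes the quality of this splitting independent of the dimension, even for sparse, well-conditioned Hessians. We give real symmetric matrices of order $n$, defined on a four-dimensional grid, with 17 nonzeros per row and condition number at most 7. For every pivot order with blocks of order at most $b$, the matrix $W|D|W^T$ has condition number $\Omega((n/b)^{1/2})$. It follows that, for each deterministic rule choosing such pivots from the Hessian alone, there is a smooth function on which the method needs $\Omega((n/b)^{1/4})$ times as many iterations to reach a certain value as it does with a spectral splitting. For matrices of bounded bandwidth and condition number, a good pivot order always exists.

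## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth, with gradient $g(x)$ and Hessian $H(x)$. Our interest is in the case where $n$ is large and $H(x)$ is sparse and indefinite.

McCormick [15] and Moré and Sorensen [16] obtained second order stationary points by searching along a curve built from a descent direction and a direction of negative curvature. Ferris, Lucidi and Roma [7] combined this search with a nonmonotone stabilization and proposed a new pair of directions. They compute the Bunch–Parlett factorization $H=WDW^T$ [2], separate the Newton direction according to the signs of the eigenvalues of $D$, and reverse the negative part. Apart from a safeguard, the two parts add up to $-Q^{-1}g$, where

$$Q=W|D|W^T .$$

The same matrix appears as a preconditioner in [8].

The convergence theory of [7] is for fixed $n$, and the extension to large problems is left there as the main task. One would like the constants behind Proposition 4.1 of [7], which are governed by the extreme eigenvalues of $Q$, to depend only on the spectrum and the sparsity of $H$. This is so when $H$ is positive definite, since then $Q=H$. For indefinite matrices the usual bounds grow exponentially with $n$ (see [4]), but this might be a defect of the usual pivoting rules.

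Known lower bounds do not decide the matter. The bound of Higham and Higham [11] on element growth holds for every pivot order, but it never exceeds the maximum number of nonzeros in a row; see [18] for recent work on element growth. The reflector $I-\frac2n\mathbf 1\mathbf 1^T$ has a nearly singular leading submatrix in every ordering, but it is dense.

We prove that the difficulty persists for sparse matrices, whatever effort is spent on the choice of pivots:

- There are real matrices on a four-dimensional grid, with 17 nonzeros per row and condition number at most 7, for which $\kappa(Q)=\Omega((n/b)^{1/2})$ for every sequence of pivot blocks of order at most $b$. Thus even blocks of order $o(n)$ do not suffice. For complex Hermitian matrices on a two-dimensional grid the bound is $\Omega(n/b)$.
- For every deterministic pivot rule that looks only at the Hessian and uses such blocks, there is a smooth function on which the algorithm of [7] loses a factor $\Omega((n/b)^{1/4})$ in iterations while descending from a well-conditioned saddle.
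- For band matrices, some sequence of $1\times1$ and $2\times2$ pivots bounds $\kappa(Q)$ in terms of the bandwidth and $\kappa(H)$ alone.

The matrices and the invariant that we use come from mathematical physics. The matrices are Hermitian Wilson–Dirac operators (see [14]); in two dimensions they are the Chern insulator of [17]. The invariant is a variant of the index of almost commuting matrices [6, 9], and our Lemma 3.3 is a version of the lattice index theorem (see [14] and its references). Such invariants are known to be locally computable [12], to force boundary states [10], and to exclude localized bases of spectral subspaces [1]. Transitions caused by vacancies are studied in [3, 5]. What we add is a quantitative bound for every elimination order, with no assumption on the geometry of the pivots or on the decay of the factor, together with its consequence for minimization. We know of no earlier bound of this kind.

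Section 2 recalls the directions of [7] and relates them to principal submatrices of the Hessian. Section 3 contains the lower bound. Section 4 converts it into a bound on iterations, and Section 5 treats band matrices.

## 2 Pivot sequences and search directions

Norms are Euclidean or spectral. For a Hermitian matrix $A$, we write $\sigma(A)$ for its smallest singular value, $\kappa(A)$ for its condition number, and $|A|=(A^2)^{1/2}$. The signature $\operatorname{sig}A$ is the number of positive eigenvalues minus the number of negative ones. The principal submatrix on an index set $S$ is $A_S$, and its Schur complement in $A$ is $A/S$. The empty matrix has $\sigma=\infty$ and signature zero.

A *pivot sequence* is an ordered partition $B_1,\dots,B_t$ of the indices into *blocks*. Put $S_j=B_1\cup\dots\cup B_j$. The sequence is *admissible* for $A$ if every $A_{S_j}$ is nonsingular. In that case

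$$A=WDW^*=V\Lambda V^* .$$

Here $W$ is unit block lower triangular and $D$ is block diagonal with respect to the partition. The second form, with $\Lambda=\operatorname{diag}(\lambda_i)$, comes from unitary diagonalization of the blocks of $D$. We set

$$Q=W|D|W^*=V|\Lambda|V^* .$$

Bunch–Parlett pivoting uses blocks of order at most two. A single block of order $n$ gives $Q=|A|$, and we call this the *spectral splitting*.

The directions of [7] are defined from the factorization of $H$ as follows. Given a threshold $\delta\ge0$, let $\bar\Lambda$ be obtained by replacing each $\lambda_i$ with $|\lambda_i|<\delta$ by $\delta$. Let $\Pi_+$ and $\Pi_-$ be the coordinate projectors onto the positive and negative entries of $\bar\Lambda$. Then

$$d_\pm=-V^{-T}\Pi_\pm|\bar\Lambda|^{-1}V^{-1}g .$$

With $\bar Q=V|\bar\Lambda|V^T\succeq Q$, we have

$$d_++d_-=-\bar Q^{-1}g,\qquad g^Td_\pm\le0,\qquad d_-^THd_-=g^Td_- . \tag{1}$$

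The search directions are

$$s=d_+,\qquad d=d_--\eta\operatorname{sgn}(g^Tu)\,u,\qquad u=V^{-T}\sum_{\lambda_i<0}e_i . \tag{2}$$

Of the weight $\eta$ we need only that $0\le\eta\le1$.

Condition 1 of [7] asks that $g\to0$ whenever $g^T(s+d)\to0$, and Proposition 4.1 of [7] asserts this for the pair $(d_+,d_-)$. By (1), the best constant $c$ for which $-g^T(d_++d_-)\ge c\|g\|^2$ holds for all $g$ is at most $1/\|Q\|$.

Algorithm NMS of [7] sets $x_{k+1}=x_k+\alpha^2s_k+\alpha d_k$. It either takes $\alpha=1$ without a test, or backtracks from $\alpha=1$ until

$$f(x_k+\alpha^2s_k+\alpha d_k)\le F+\gamma\alpha^2\left[g(x_k)^Ts_k+\tfrac12d_k^TH(x_k)d_k\right]. \tag{3}$$

Here $\gamma\in(0,\frac12)$, and $F$ is the largest of some recently checked function values, including the last one. The algorithm returns to the last checked iterate if a later check finds a value that is not below $F$.

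**Remark** Suppose that the unit steps strictly decrease $f$ and satisfy (3) with $f(x_k)$ in place of $F$. Then no step is shortened or undone, so the algorithm takes unit steps for all values of its stabilization parameters. This is the only property of the stabilization that we use.

**Lemma 2.1** *Let a pivot sequence be admissible for $A$, and put $\nu=\max_j\|A_{S_j}^{-1}\|$. Then:*

(a) *$-Q\preceq A\preceq Q$ and $Q=AQ^{-1}A$;*

(b) *$\|Q^{-1}\|\ge\nu$, $\ \|Q\|\ge\sigma(A)^2\nu$ and $\kappa(W)\ge\sigma(A)\nu$.*

**Proof** Part (a) follows from $-|D|\preceq D\preceq|D|$ and $|D|=D|D|^{-1}D$.

For (b), let $\Pi$ be the coordinate projector onto $S_j$. Since $W$ is block triangular,

$$A_{S_j}^{-1}\oplus0=W^{-*}\Pi D^{-1}W^{-1}=W^{-*}\Pi W^*A^{-1}.$$

The middle expression lies between $-Q^{-1}$ and $Q^{-1}$, which gives the first inequality. The last expression gives the third. The second follows from the first and $Q^{-1}=A^{-1}QA^{-1}$. □

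## 3 Index analysis

Let $p\in\{2,4\}$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Define matrices $\Sigma_0,\dots,\Sigma_p$ of order $p$ by

$$(\sigma_3,\ \sigma_1,\ \sigma_2)\quad\text{for }p=2,$$

$$(\sigma_3\otimes I,\ \sigma_1\otimes\sigma_1,\ \sigma_1\otimes\sigma_2,\ \sigma_1\otimes\sigma_3,\ \sigma_2\otimes I)\quad\text{for }p=4 .$$

They are Hermitian, anticommute and square to $I$. Hence $\Sigma(v)=\sum_av_a\Sigma_a$ satisfies $\Sigma(v)^2=\|v\|^2I$ for $v\in\mathbb R^{p+1}$.

A product of an odd number of distinct $\Sigma_a$ anticommutes with any omitted one, so it has trace zero unless none is omitted. Therefore

$$\operatorname{tr}\Sigma(v_1)\cdots\Sigma(v_m)=\begin{cases}0,& m\text{ odd},\ m<p+1,\\ \omega\det(v_1,\dots,v_{p+1}),& m=p+1,\end{cases} \tag{4}$$

where $\omega=\operatorname{tr}\Sigma_0\cdots\Sigma_p$ equals $2i$ for $p=2$ and $-4$ for $p=4$.

For $L\ge3$, the points of $(\mathbb Z/L\mathbb Z)^p$ are called *nodes*. On functions $w$ from the nodes to $\mathbb C^p$ define

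$$(H_p^{\mathbb C}w)(y)=-(p-1)\Sigma_0w(y)+\frac12\sum_{j=1}^p\left[(\Sigma_0-i\Sigma_j)w(y+e_j)+(\Sigma_0+i\Sigma_j)w(y-e_j)\right].$$

This operator has Fourier symbol $\Sigma(h(\xi))$, where

$$h(\xi)=\Big(1-\sum_j(1-\cos\xi_j),\ \sin\xi_1,\dots,\sin\xi_p\Big).$$

Expanding the square gives

$$\|h(\xi)\|^2=1+2\sum_{j<l}(1-\cos\xi_j)(1-\cos\xi_l).$$

All eigenvalues therefore have modulus in $[1,2p-1]$. The map $\hat h=h/\|h\|$ from the torus to the unit sphere $\mathbb S^p$ has degree $\pm1$, because $(1,0,\dots,0)$ is a regular value whose only preimage is $\xi=0$.

The *real form* of a complex matrix replaces each entry $a+ib$ by $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. This operation respects sums, products and adjoints, and it repeats each eigenvalue of a Hermitian matrix twice. Our examples are:

- $H_2=H_2^{\mathbb C}$, complex Hermitian of order $n=2L^2$, with $\kappa(H_2)\le3$;
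- $H_4$, the real form of $H_4^{\mathbb C}$, real symmetric of order $n=8L^4$, with $\kappa(H_4)\le7$.

Each row of $H_4$ has a diagonal entry $\pm3$ and sixteen further nonzero entries, equal to $\pm\frac12$.

Every index $i$ belongs to a node $y(i)$. A matrix $A$ on these indices has *range $r$* if $A_{ij}=0$ whenever the periodic $\ell_\infty$ distance between $y(i)$ and $y(j)$ exceeds $r$. Both examples have range 1.

We next define the invariant. A *field* is a map $\phi$ from the nodes to $\mathbb S^p$. For a Hermitian matrix $A$ on any subset of the indices, put

$$\hat A=A\otimes I_p,\qquad\Gamma=\bigoplus_i\Sigma\big(\phi(y(i))\big),\qquad K=\tfrac12(\hat A\Gamma+\Gamma\hat A),$$

where $i$ runs over the indices of $A$. Note that $\Gamma=\Gamma^*=\Gamma^{-1}$. Define

$$\operatorname{ind}(A,\phi)=\operatorname{sig}K,\qquad\varepsilon(A,\phi)=\tfrac12\|\hat A\Gamma-\Gamma\hat A\| .$$

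We need three lemmas. The first says that the index is stable under deformation.

**Lemma 3.1**

(a) *$\varepsilon(A_S,\phi)\le\varepsilon(A,\phi)$ for every $S$.*

(b) *The index is constant along any continuous path of pairs $(A,\phi)$ on which $\varepsilon(A,\phi)<\sigma(A)$.*

**Proof** As $\Gamma$ is block diagonal, the commutator for $A_S$ is a submatrix of the commutator for $A$. This proves (a). For (b), put

$$\tilde A=\Gamma K=\tfrac12(\hat A+\Gamma\hat A\Gamma),\qquad\text{so that}\qquad\|\tilde A-\hat A\|=\varepsilon(A,\phi). \tag{5}$$

Along the path $\tilde A$, and hence $K$, is nonsingular. The signature of $K$ cannot change. □

The second lemma links the index to elimination. Adding a pivot block is not a small perturbation, so Lemma 3.1 does not apply to it. We use the monotonicity of Schur complements instead.

**Lemma 3.2** *Let $A$ be Hermitian on the disjoint union $S\cup B$. Suppose that $\phi$ is constant on the nodes of $B$ and that*

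$$\varepsilon:=\varepsilon(A,\phi)<\min\{\sigma(A),\sigma(A_S)\}.$$

*Then $\operatorname{ind}(A,\phi)=\operatorname{ind}(A_S,\phi)$.*

**Proof** We use $S$ and $B$ also for the corresponding index sets of $\hat A$. Consider the convex set of Hermitian matrices $Y$ with $\|Y-\hat A\|\le\varepsilon$. On this set $Y$ and $Y_S$ are nonsingular, so $Y/S$ is defined and nonsingular. Its derivative in a direction $\dot Y$ is

$$X^*\dot YX,\qquad X=\begin{pmatrix}-Y_S^{-1}Y_{SB}\\ I\end{pmatrix}.$$

Thus $Y\mapsto Y/S$ preserves the semidefinite order on this set.

By (5), $\hat A-\varepsilon I\preceq\tilde A\preceq\hat A+\varepsilon I$. With $Z_t=(A+tI)/S$ we obtain

$$Z_{-\varepsilon}\otimes I_p\ \preceq\ \tilde A/S\ \preceq\ Z_\varepsilon\otimes I_p. \tag{6}$$

The matrices $Z_t$ are nonsingular for $|t|\le\varepsilon$, so they all have the same inertia.

Let $v$ be the value of $\phi$ on the nodes of $B$, so that $\Gamma_B=I\otimes\Sigma(v)$. Since $\tilde A$ commutes with $\Gamma=\Gamma_S\oplus\Gamma_B$, the matrix $\tilde A/S$ commutes with $\Gamma_B$. It therefore splits as $Z'\oplus Z''$ on the eigenspaces of $\Gamma_B$ for the eigenvalues $1$ and $-1$.

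Both eigenspaces of $\Sigma(v)$ have dimension $p/2$. Restricting (6) shows that each of $Z'$ and $Z''$ lies between $Z_{-\varepsilon}\otimes I_{p/2}$ and $Z_\varepsilon\otimes I_{p/2}$. These two bounds are nonsingular and have equal inertia. By monotonicity of eigenvalues, $Z'$ and $Z''$ have that inertia too.

Finally, $K=\Gamma\tilde A$ gives $K/S=\Gamma_B(\tilde A/S)=Z'\oplus(-Z'')$, which has signature zero. Hence

$$\operatorname{sig}K=\operatorname{sig}K_S+\operatorname{sig}(K/S)=\operatorname{sig}K_S. \qquad\square$$

We use fields that vary slowly inside a cube and are constant outside it. Fix a smooth map $\Phi:\mathbb R^p\to\mathbb S^p$ of degree one that is constant outside a compact subset of $(-\frac12,\frac12)^p$. For $a\in(\mathbb R/L\mathbb Z)^p$ and $0<R\le L$, let

$$\phi_{a,R}(y)=\Phi\big((y-a)/R\big),$$

where $y-a$ is represented in $[-L/2,L/2)^p$. This field depends continuously on $(a,R)$, and its Lipschitz constant in $y$ is $O(1/R)$.

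A matrix $A$ of range $r$ is a sum of at most $(2r+1)^p$ matrices, one for each offset $z$, each with at most one nonzero node block $A_{y,y+z}$ in every block row and column. The commutator for such a term has the same pattern, with blocks $A_{y,y+z}\otimes\Sigma(\phi(y+z)-\phi(y))$. So there is a constant $C_r$, depending only on $r$, such that

$$\varepsilon(A,\phi_{a,R})\le C_r/R\qquad\text{if $A$ has range $r$ and }\|A\|\le8. \tag{7}$$

The third lemma evaluates the index. We give a direct proof because we need it for the real form.

**Lemma 3.3** *There is $L_0$ such that $\operatorname{ind}(H_p,\phi_{0,L})\ne0$ for $p=2,4$ and all $L\ge L_0$.*

**Proof** Write $\phi=\phi_{0,L}$, so that $\phi(y)=\Phi(y/L)$ with $\Phi$ extended periodically from the unit cube. We first treat $H=H_p^{\mathbb C}$.

Let $J=H|H|^{-1}$. Its symbol

$$\Sigma(\hat h(\xi))=\sum_{z\in\mathbb Z^p}J_ze^{iz\cdot\xi}$$

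is smooth and independent of $L$. Thus $\|J_z\|$ decays faster than any power of $\|z\|$, and $(Jw)(y)=\sum_zJ_zw(y+z)$. Summing over offsets as in (7) gives $\varepsilon(J,\phi)=O(1/L)$. On the segment from $H$ to $J$ we therefore have $\sigma\ge1$ and $\varepsilon=O(1/L)$. By Lemma 3.1, $\operatorname{ind}(H,\phi)=\operatorname{ind}(J,\phi)$ for large $L$.

The matrix $U=\Gamma\hat J$ is unitary. For the pair $(J,\phi)$ we have $K=\frac12(U+U^*)$ and $\|U-U^*\|=O(1/L)$. So each of the $O(L^p)$ eigenvalues $e^{i\theta}$ of $U$ satisfies $|\sin\theta|=O(1/L)$. Let

$$P(t)=\tfrac12(3t-t^3)\quad(p=2),\qquad P(t)=\tfrac18(15t-10t^3+3t^5)\quad(p=4).$$

Then $P(\pm1)=\pm1$ and $P'$ is a multiple of $(1-t^2)^{p/2}$. Hence $P(\cos\theta)=\operatorname{sgn}(\cos\theta)+O(L^{-p-2})$ at each eigenvalue.

Write $P(\cos\theta)=\sum a_m\cos m\theta$, the sum being over odd $m\le p+1$. The top coefficient $a_{p+1}$ is $-\frac18$ for $p=2$ and $\frac3{128}$ for $p=4$. Summation over the eigenvalues gives

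$$\operatorname{ind}(J,\phi)=\sum_ma_m\operatorname{Re}\operatorname{tr}U^m+O(L^{-2}). \tag{8}$$

With $y_j=y+z_1+\dots+z_j$ and $y_0=y$, we have

$$\operatorname{tr}U^m=\sum_y\ \sum_{z_1+\dots+z_m\in L\mathbb Z^p}\operatorname{tr}(J_{z_1}\cdots J_{z_m})\ \operatorname{tr}\big(\Sigma(\phi(y_0))\cdots\Sigma(\phi(y_{m-1}))\big). \tag{9}$$

By (4), only $m=p+1$ contributes to (8). In a term with $z_1+\dots+z_m\neq0$, some $z_j$ has norm at least $L/m$. The rapid decay of $J_z$ makes the total of these terms $o(1)$.

In the other terms, the second trace is $\omega\det(\phi(y_0),\dots,\phi(y_p))$. Subtract from each column its predecessor and apply Taylor's formula. With $\zeta=\sum_j\|z_j\|$, the determinant equals

$$L^{-p}\det(\Phi,\partial_1\Phi,\dots,\partial_p\Phi)(y/L)\,\det(z_1,\dots,z_p)+O\big((\zeta/L)^{p+1}\big).$$

The error contributes $O(1/L)$ to (9). The sum over $y$ of $L^{-p}\det(\Phi,\partial_1\Phi,\dots,\partial_p\Phi)(y/L)$ is a Riemann sum for the degree integral, so it tends to the area $|\mathbb S^p|$.

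It remains to sum over the offsets. Multiplying $J_z$ by the $j$th coordinate of $z$ amounts to applying $-i\partial_j$ to the symbol. Expanding the determinant and using (4) again, we find

$$\begin{aligned}&\sum_{z_1+\dots+z_{p+1}=0}\det(z_1,\dots,z_p)\operatorname{tr}(J_{z_1}\cdots J_{z_{p+1}})\\&\qquad=\frac{(-i)^p\,p!\,\omega}{(2\pi)^p}\int_{[0,2\pi]^p}\det(\partial_1\hat h,\dots,\partial_p\hat h,\hat h)\,d\xi=\pm\frac{p!\,\omega\,|\mathbb S^p|}{(2\pi)^p}.\end{aligned}$$

Thus $\operatorname{tr}U^{p+1}\to\pm p!\,\omega^2|\mathbb S^p|^2/(2\pi)^p$. Since $|\mathbb S^2|=4\pi$ and $|\mathbb S^4|=8\pi^2/3$, the limit is $\pm32$ for $p=2$ and $\pm512/3$ for $p=4$. By (8), the index of $H_p^{\mathbb C}$ is $\pm4$ for large $L$.

For $H_4$, equations (8) and (9) hold with each $J_z$ replaced by its real form. This replaces the first trace in (9) by twice its real part. The second trace is real, because $\omega=-4$. The limit is therefore doubled, and the index is $\pm8$ for large $L$. □

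The main result follows from these lemmas.

**Theorem 3.4** *For each $r\ge1$ there is $c_r>0$ with the following property. Let $p\in\{2,4\}$, $L\ge3$ and $A=H_p+E$, where $E$ is Hermitian of range $r$ and $\|E\|\le\frac12$. Take any pivot sequence admissible for $A$. Then each of*

$$\max_j\|A_{S_j}^{-1}\|,\qquad\|Q\|,\qquad\|Q^{-1}\|,\qquad\kappa(W)$$

*is at least:*

(a) *$c_rR$, if $0<R\le L$ and, for each block, some open axis-parallel cube of side $R$ in the torus contains none of its nodes;*

(b) *$c_r(n/b)^{1/p}$, if all blocks have order at most $b$.*

*In case (b), in particular, $\kappa(Q)\ge c_r^2(n/b)^{2/p}$.*

**Proof** Let $\mu=\min_j\sigma(A_{S_j})$. Under the assumption of (a), suppose that

$$L\ge L_0\qquad\text{and}\qquad C_r/R<\min\{\mu,\tfrac12\}. \tag{10}$$

By (7) and Lemma 3.1, the number $\iota_j=\operatorname{ind}(A_{S_j},\phi_{a,R})$ does not depend on $a$. For given $j$ we may therefore take $a$ to be the centre of a cube that avoids $B_j$. The field is then constant on $B_j$, and Lemma 3.2 gives $\iota_j=\iota_{j-1}$. Since $S_0$ is empty, it follows that $\operatorname{ind}(A,\phi_{0,R})=0$.

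Now deform $A$ to $H_p$ along a segment, and then increase $R$ to $L$. Throughout, $\sigma\ge\frac12$ and $\varepsilon<\frac12$. Lemma 3.1 yields $\operatorname{ind}(H_p,\phi_{0,L})=0$, contrary to Lemma 3.3.

So (10) fails. Either $\mu\le C_r/R$, or $R\le\max\{2C_r,L_0\}$. As $\mu\le\|A\|\le8$, in both cases

$$\mu R\le8\max\{2C_r,L_0\}.$$

Lemma 2.1(b) and $\sigma(A)\ge\frac12$ now give (a).

For (b), let $m=\lfloor b^{1/p}\rfloor+1$ and divide the torus into $m^p>b$ cubes of side $R=L/m$. Each block misses the interior of one of them. Since $R\ge\frac14(n/b)^{1/p}$, part (a) gives (b) after dividing $c_r$ by 4. □

**Remark** The perturbation $E$ covers diagonal regularization and incomplete factorization, provided the residual has bounded range and norm at most $\frac12$. The case $p=2$, $E=0$ also applies to the real form of $H_2$, provided the real and imaginary parts of each variable are kept in the same block.

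## 4 Effect on the number of iterations

Theorem 3.4 shows that the directions are poor for some gradient. We now show that such gradients can occur at every iteration of an arbitrarily long run.

A *pivot rule of order $b$* is a map that assigns to each nonsingular symmetric matrix an admissible pivot sequence with blocks of order at most $b$. Its computational cost is unrestricted. We compare two runs of Algorithm NMS with the directions (2) and the same starting point. The iterates $x_k$ use the rule, and the iterates $x_k'$ use the spectral splitting.

**Theorem 4.1** *Let $\gamma\in(0,\frac12)$ and $0\le\delta\le\frac12$. There is a constant $C$, depending only on $\gamma$, for which the following holds. Let $n=8L^4$ with $L\ge3$, let $b\le n/C^4$, and fix a pivot rule of order $b$ and an integer $T\ge1$. Then there are a $C^\infty$ function $f$ with compact level sets and a point $x_0$ with $f(x_0)<0$ such that, for all values of the stabilization parameters:*

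(a) *$f$ is the sum of $\frac12x^TH_4x$ and a separable function, with $f(0)=0$ and $g(0)=0$. On a cube containing the origin and the first $T$ iterates of both runs, $H(x)$ has Lipschitz constant at most 1 and its eigenvalues have modulus in $[\frac23,\frac{22}3]$;*

(b) *$f(x_k)\ge\big(1+C(b/n)^{1/4}\big)^kf(x_0)$ for $0\le k\le T$;*

(c) *$f(x_k')\le(26/25)^kf(x_0)$ for $0\le k\le T$.*

*Hence, for $j,k\le T$, the inequality $f(x_j)\le f(x_k')$ requires $j\ge k\,(n/b)^{1/4}/(26C)$.*

**Proof** Put $\tau=\min\{\frac16,\frac12-\gamma\}$ and $C=6/(\tau c_1)$, with $c_1$ from Theorem 3.4. Write $A=H_4$ and $A_\tau=A+\tau I$. Let $Q$ and $\bar Q$ come from the pivot sequence that the rule assigns to $A$. By Theorem 3.4,

$$q:=\|Q^{-1}\|\ge c_1(n/b)^{1/4}\ge6/\tau .$$

We first find a direction along which the iteration moves slowly. Let $v$ be a unit vector with $Qv=v/q$, and put $w=Av$. Lemma 2.1(a) gives

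$$w^T\bar Q^{-1}w\le w^TQ^{-1}w=v^TQv=1/q,\qquad v^TAv\le1/q .$$

Since $\lambda/(\lambda+\tau)\ge\frac67$ whenever $|\lambda|\ge1$, we also have

$$w^TA_\tau^{-1}w=v^TAv-\tau\,v^TAA_\tau^{-1}v\le\frac\tau6-\frac{6\tau}7\le-\frac\tau2 .$$

The smallest eigenvalue of the definite pencil $(A_\tau^{-1},\bar Q^{-1})$ is therefore at most $-\tau q/2$. Write it as $-1/\theta$, and let $z$ be the image of a corresponding eigenvector under $A_\tau^{-1}$. Then

$$-\bar Q^{-1}A_\tau z=\theta z,\qquad z^TA_\tau z=-\theta\,z^T\bar Qz<0,\qquad0<3\theta\le C(b/n)^{1/4}\le1. \tag{11}$$

Put $z_k=(1+\theta)^kz$ for $0\le k\le T$.

Next we build a function that has Hessian $A$ near every $z_k$, but has the value and gradient of $\frac12x^TA_\tau x$ at $z_k$. Choose a smooth $\chi$ with compact support in $(0,1)$ such that $0\le\chi\le2$, $\chi(t)=\chi(1-t)$ and $\int\chi=1$.

For each $i$, take as knots the number $0$ and the $i$th coordinates of $z_0,\dots,z_T$. Define $\psi_i$ by $\psi_i(0)=\psi_i'(0)=0$ and

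$$\psi_i''(t)=\tau\chi\Big(\frac{t-t'}{t''-t'}\Big)$$

between consecutive knots $t'<t''$, with $\psi_i''=0$ elsewhere. Since $\int\chi=1$ and $\int t\chi(t)\,dt=\frac12$, integration from knot to knot gives $\psi_i(t)=\tau t^2/2$ and $\psi_i'(t)=\tau t$ at every knot. Moreover, $\psi_i''$ vanishes near every knot.

For $\rho>0$ let

$$f_\rho(x)=\tfrac12x^TAx+\rho^2\sum_i\psi_i(x_i/\rho),\qquad x_0=\rho z .$$

Then $f_\rho(x_0)<0$ by (11), and for all $x$

$$A\preceq\nabla^2f_\rho(x)\preceq A+2\tau I. \tag{12}$$

The positive eigenvalues of the Hessian thus lie in $[1,\frac{22}3]$ and the negative ones in $[-7,-\frac23]$. Its Lipschitz constant is $O(1/\rho)$. So $f_\rho$ has the properties in (a) on all of $\mathbb R^n$ when $\rho$ is large.

To prove (b) for $f_\rho$, consider the sequence of unit steps $x_{k+1}=x_k+s_k+d_k$. We claim that $x_k/\rho\to z_k$ as $\rho\to\infty$, for each $k\le T$. Suppose this holds for some $k<T$. For large $\rho$ the Hessian at $x_k$ is exactly $A$, so the rule gives the factorization fixed above. Also $g(x_k)/\rho\to\bar g:=A_\tau z_k$.

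The vectors $d_\pm$ are linear in the gradient, and the term $\eta u$ in (2) stays bounded. Therefore $s_k/\rho\to\bar d_+$ and $d_k/\rho\to\bar d_-$, where $\bar d_\pm$ are computed from $\bar g$. By (1) and (11), $\bar d_++\bar d_-=\theta z_k$. This proves the claim for $k+1$.

It follows that

$$\rho^{-2}\big[f_\rho(x_{k+1})-f_\rho(x_k)\big]\ \to\ \big(\theta+\tfrac12\theta^2\big)z_k^TA_\tau z_k\ <\ \theta\,z_k^TA_\tau z_k=\bar g^T(\bar d_++\bar d_-)<0 .$$

On the other hand, (1) gives

$$\rho^{-2}\gamma\big[g(x_k)^Ts_k+\tfrac12d_k^TAd_k\big]\ \to\ \gamma\big[\bar g^T\bar d_++\tfrac12\bar g^T\bar d_-\big]\ \ge\ \bar g^T(\bar d_++\bar d_-).$$

For large $\rho$, the first $T$ unit steps therefore decrease $f_\rho$ strictly and satisfy (3) with $F=f_\rho(x_k)$. By the remark in Section 2, they are the steps of the algorithm. For $1\le k\le T$,

$$f_\rho(x_k)/f_\rho(x_0)\to(1+\theta)^{2k}<(1+3\theta)^k .$$

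With (11), this proves (b) for a sufficiently large $\rho$, which we now fix.

To prove (c), take any $x$ with $f_\rho(x)<0$, and write $g$ and $H$ for the derivatives there. With the spectral splitting no eigenvalue is modified, since $\delta<\frac23$. The vectors $s$ and $d$ lie in the positive and negative eigenspaces of $H$, and

$$\|s\|^2\le s^THs=-g^Ts,\qquad\|d\|^2\le-\tfrac32d^THd,\qquad g^Td\le g^Td_-\le0 .$$

By (12), the Hessian is everywhere at most $H+2\tau I$. Taylor's formula gives

$$f_\rho(x+s+d)-f_\rho(x)\le\big(\tfrac12-\tau\big)g^Ts+g^Td+\tfrac14d^THd .$$

Since $\frac12-\tau\ge\gamma$ and $\frac14\ge\frac\gamma2$, the unit step satisfies (3) with $F=f_\rho(x)$. Since $\frac12-\tau\ge\frac13$, the right side is at most

$$-\tfrac13g^T|H|^{-1}g\le-\tfrac1{22}\|g\|^2 .$$

From $|\psi_i'(t)|\le|t|/3$ and $\|x\|\le\|Ax\|$ we get $\|g\|\ge\frac23\|Ax\|$. From $\psi_i\ge0$ we get $|f_\rho(x)|\le\frac12\|Ax\|^2$. Thus $\|g\|^2\ge\frac89|f_\rho(x)|$, and the step decreases $f_\rho$ by at least $\frac4{99}|f_\rho(x)|>\frac1{25}|f_\rho(x)|$. This proves (c).

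Finally, choose a cube $[-a,a]^n$ containing the first $T$ iterates of both runs. Let $f=f_\rho+\sum_i\vartheta(x_i)$, where $\vartheta$ is smooth, vanishes on $[-a-1,a+1]$ and equals $t^4$ for large $|t|$. Then $f$ has compact level sets, and the first $T$ steps of both runs are unchanged. The last assertion of the theorem follows by taking logarithms, since $\log(26/25)\ge1/26$. □

The spectral vectors $d_\pm=-\frac12(|H|^{-1}\pm H^{-1})g$ are inexpensive to approximate in this example. Under the eigenvalue bounds in (a), the binomial series for $(H^2)^{-1/2}$ and $H(H^2)^{-1}$ give them to within $\epsilon\|g\|$ using $O(\log(1/\epsilon))$ sparse matrix–vector products, independently of $n$.

## 5 Band matrices

The next result shows that no bound like Theorem 3.4 holds on a one-dimensional chain.

**Proposition 5.1** *Let $A$ be real symmetric or complex Hermitian, with $A_{ij}=0$ for $|i-j|>w$, where $w\geq1$, and with $\kappa(A)\le\kappa_0$. Then $A$ has an admissible pivot sequence with blocks of order at most two for which $\kappa(Q)$ is bounded in terms of $w$ and $\kappa_0$ only.*

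**Proof** In this proof, "bounded" means bounded in terms of $w$ and $\kappa_0$. Scale $A$ so that $G=A^{-1}$ has norm 1; then $\sigma(G)\ge1/\kappa_0$. The Neumann series for $G=A(A^2)^{-1}$ shows that, for each $\epsilon>0$, the matrix $G$ is within $\epsilon$ of a matrix of half-bandwidth $r(\epsilon)$, where $r(\epsilon)$ depends only on $\epsilon$, $w$ and $\kappa_0$.

We first find a pivot sequence with blocks of bounded order and with $W$ and $W^{-1}$ bounded. If $n<w$, a single block will do, so assume $n\ge w$.

Let $X$ be a set of $w$ consecutive indices, and let $Y$ be the set of indices within distance $r(1/(2\kappa_0))$ of $X$. The smallest singular value of the rectangular matrix $G_{XY}$ is at least $1/(2\kappa_0)$. The rows in $X$ can therefore be extended to a row basis $B$ of $G_Y$. The principal submatrix of a Hermitian matrix on a row basis is nonsingular, so

$$\max_{X\subseteq B\subseteq Y}\sigma(G_B)>0 .$$

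This maximum is a continuous function of $G_Y$. It is positive for every Hermitian matrix of bounded order and norm at most 1 that satisfies the above singular value bound, and these matrices form a compact set. Hence the maximum is at least some $\mu=\mu(w,\kappa_0)>0$.

Starting at the first index, place as many such intervals $X_1,X_2,\dots$ as will fit, separated by gaps of length $\ell$. Choose corresponding sets $B_a\supseteq X_a$ with $\sigma(G_{B_a})\ge\mu$. Let $B$ now denote their union and $S$ its complement.

As $\ell$ grows, the band approximation shows that the norm of $G_B-\bigoplus_aG_{B_a}$ tends to zero, uniformly in $A$ and $n$. We can thus fix a bounded $\ell$ such that the sets $B_a$ are more than $w$ apart, $G_B$ is nonsingular, and

$$\Big\|Z-\bigoplus_aG_{B_a}^{-1}\Big\|\le\tfrac18,\qquad\text{where }Z=G_B^{-1}.$$

By the block inversion formulas, $A_S^{-1}=G/B$ is bounded and $A/S=Z$.

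The intervals $X_a$ cut $S$ into pieces of bounded size that are not coupled to one another by $A$. Take these pieces as the first pivot blocks. The piece following $X_a$ is coupled only to $B_a$ and $B_{a+1}$, so $Z$ is block tridiagonal.

Take $B_1,B_2,\dots$ as the remaining blocks. The pivots are

$$D_1=Z_{11},\qquad D_{a+1}=Z_{a+1,a+1}-Z_{a+1,a}D_a^{-1}Z_{a,a+1}.$$

Since $\sigma(G_{B_a}^{-1})\ge1$, induction gives $\|D_a-G_{B_a}^{-1}\|\le\frac14$ and $\|Z_{a+1,a}D_a^{-1}\|\le\frac16$. Consequently

$$W=\begin{pmatrix}I&0\\A_{BS}A_S^{-1}&I+N\end{pmatrix},\qquad\|N\|\le\tfrac16,$$

and both $W$ and $W^{-1}$ are bounded.

Now refine the sequence by applying Bunch–Parlett pivoting inside each block of $D$. Its multipliers are bounded by an absolute constant [2], and the blocks have bounded order. The refined factor $W$ and its inverse are therefore still bounded. Finally,

$$\kappa(Q)\le\kappa(W)^2\kappa(D)\le\kappa(W)^4\kappa_0. \qquad\square$$

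## 6 Conclusions

Sparsity and good conditioning of the Hessian do not give a dimension-independent version of the splitting in [7]. No pivot order repairs this, and neither do blocks of order $o(n)$ or perturbations of bounded range and norm at most $\frac12$. The loss can appear in the iteration count. The spectral splitting, which polynomial iterations approximate cheaply on our examples, does not suffer it. This supports the suggestion in [7] to look to Lanczos-type methods for large problems.

The results have definite limits. Theorem 3.4 concerns spectral norms, not the growth of individual entries, and it does not cover modifications that make the Hessian positive definite. The function in Theorem 4.1 depends on the pivot rule, its starting point may be far from the saddle, and rules that inspect the gradient are not covered by that theorem.

We do not know whether the exponents are sharp. For complex Hermitian matrices, two is the first grid dimension in which the obstruction occurs. For real matrices with unrestricted pivots, dimensions two and three remain open. The classification in [13] suggests that a lower bound there would need a different idea.

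## References

[1] C. Brouder, G. Panati, M. Calandra, C. Mourougane, and N. Marzari. Exponential localization of Wannier functions in insulators. *Physical Review Letters*, 98:046402, 2007. For the nonperiodic case, see M. Ludewig and G. C. Thiang, Large-scale geometry obstructs localization, arXiv:2204.12895, 2022.

[2] J. R. Bunch and B. N. Parlett. Direct methods for solving symmetric indefinite systems of linear equations. *SIAM Journal on Numerical Analysis*, 8:639–655, 1971.

[3] E. V. Castro, M. P. López-Sancho, and M. A. H. Vozmediano. Anderson localization and topological transition in Chern insulators. arXiv:1502.05026, 2015.

[4] S. H. Cheng and N. J. Higham. A modified Cholesky algorithm based on a symmetric indefinite factorization. *SIAM Journal on Matrix Analysis and Applications*, 19:1097–1110, 1998.

[5] P. Ding and R. Queiroz. Vacancy-driven topological transition of a Chern insulator. arXiv:2610.30241, 2026.

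[6] R. Exel and T. A. Loring. Invariants of almost commuting unitaries. *Journal of Functional Analysis*, 95:364–376, 1991.

[7] M. C. Ferris, S. Lucidi, and M. Roma. Nonmonotone curvilinear line search methods for unconstrained optimization. *Computational Optimization and Applications*, 6:117–136, 1996.

[8] P. E. Gill, W. Murray, D. B. Ponceleón, and M. A. Saunders. Preconditioners for indefinite systems arising in optimization. *SIAM Journal on Matrix Analysis and Applications*, 13:292–311, 1992.

[9] M. B. Hastings and T. A. Loring. Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. *Journal of Mathematical Physics*, 51:015214, 2010.

[10] Y. Hatsugai. Chern number and edge states in the integer quantum Hall effect. *Physical Review Letters*, 71:3697–3700, 1993.

[11] N. J. Higham and D. J. Higham. Large growth factors in Gaussian elimination with pivoting. *SIAM Journal on Matrix Analysis and Applications*, 10:155–164, 1989.

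[12] A. Kitaev. Anyons in an exactly solved model and beyond. *Annals of Physics*, 321:2–111, 2006.

[13] A. Kitaev. Periodic table for topological insulators and superconductors. *AIP Conference Proceedings*, 1134:22–30, 2009.

[14] Y. Kubota. The index theorem of lattice Wilson–Dirac operators via higher index theory. arXiv:2009.03570, 2020.

[15] G. P. McCormick. A modification of Armijo's step-size rule for negative curvature. *Mathematical Programming*, 13:111–115, 1977.

[16] J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Mathematical Programming*, 16:1–20, 1979.

[17] X.-L. Qi, Y.-S. Wu, and S.-C. Zhang. Topological quantization of the spin Hall effect in two-dimensional paramagnetic semiconductors. *Physical Review B*, 74:085308, 2006.

[18] R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
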